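\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\tilde{\mathbf{A}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{When Do the Gradients of Graph Neural Networks Generalize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

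\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are trained by making the gradient on the labeled nodes small. We ask how many labels guarantee that the gradient on the test nodes is then small too, whatever the graph, the feature dimension and the width. We determine the worst-case gap between the two gradients, up to constant factors, for GCN, SGC, APPNP and GPR-GNN, as a function of the sample sizes, the degree ratio and the H\"older exponent of the activation. With $m\le n/2$ labels among $n$ nodes and a smooth activation, the gap is $m^{-1/4}$ for SGC, APPNP and GPR-GNN, but $\min\{1,n^{1/4}/\sqrt m\}$ for GCN. Thus the gradients of GCN generalize on all graphs exactly when $m\gg\sqrt n$. Below this threshold, SGD itself can converge to a local minimizer of the training error whose test gradient has constant norm. The loss shows none of this: its worst-case gap is $m^{-1/2}$ for all four models.
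\end{abstract}

\section{Introduction}
The standard GNNs for node classification propagate features with the symmetrically normalized adjacency matrix $\A$. They differ in where the nonlinearity is placed. GCN \citep{kipf} applies an activation to propagated features. SGC \citep{sgc}, APPNP \citep{appnp} and GPR-GNN \citep{gpr} apply nothing nonlinear after propagation except the softmax. All of them are trained on $m$ labeled nodes and tested on the other $u=n-m$ nodes, and in semi-supervised problems $m$ is much smaller than $n$.

\citet{tang} bound two generalization gaps for these models, one for the loss and one for its gradient. The second decides whether a stationary point of the training error is nearly stationary for the test error. Their gradient bound leaves three points unsettled. First, it is proportional to $n^{3/2}/(mu)$, so it says nothing unless $m\gg\sqrt n$. One would expect this to be an artifact, since it makes unlabeled nodes harmful. Second, its hidden constant contains the number of parameters and, for two-layer GCN, the factor $\|\A\|_\infty^4$, which can be of order $n^2$. Third, there is no lower bound, so one cannot tell whether the architectures really differ. This leads to our question: \emph{how many labels make the gradients of a GNN generalize on every graph, and does the answer depend on the architecture?}

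We answer it with matching upper and lower bounds, summarized in Table~\ref{tab}. The condition $m\gg\sqrt n$ is an artifact for the loss of all four models and for the gradients of three of them. For the gradients of GCN it is necessary and sufficient, at every fixed depth. We also find the exact dependence on the ratio of the largest degree to the smallest, and we show that the failure below the threshold occurs at the limit of SGD. The main tool is a node-weighted Gaussian complexity that passes through graph propagation without loss and obeys a contraction inequality for H\"older functions.

\begin{table}[ht]
\centering
\caption{Exact orders of the worst-case gaps over all graphs with $n$ nodes, for the modified ReLU with H\"older exponent $\alpha$. Here $s=\min\{m,u\}$ and $\bar\alpha=\min\{\alpha,\frac12\}$.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Model & Loss gap & Gradient gap\\
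\midrule
GCN & $s^{-1/2}$ & $\min\{1,\sqrt n/s\}^{\bar\alpha}$\\
SGC & $s^{-1/2}$ & $s^{-1/4}$\\
APPNP, GPR-GNN & $s^{-1/2}$ & $s^{-\bar\alpha/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Transductive Generalization of GNNs}
The random-split analysis of transductive learning was developed by \citet{yaniv} and \citet{tolstikhin}, and was applied to GNNs by \citet{oono}, \citet{esser} and \citet{cong}. More recently, \citet{park} give bounds through optimal transport, and \citet{martirosyan} replace $\|\A\|_\infty$ by spectral quantities. For linear networks with unit-norm features, the latter bound is still of order $n^{3/2}/(mu)$ in the worst case. These works concern the loss. The closest result to ours, and the only bound on the transductive gradient gap of GNNs that we know, is Theorem~4.5 of \citet{tang}. We take from that paper the models, the parameter ball, the step sizes and the modified ReLU.

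\subsection{Uniform Convergence without a Graph}
\textbf{Gradients.} \citet{mei} and \citet{lei} prove dimension-dependent bounds for i.i.d.\ data. \citet{foster} obtain the dimension-free rate $m^{-1/2}$ for smooth generalized linear models with bounded inputs, and show that a single ReLU has no dimension-free rate. Our product estimate is a weighted form of their chain rule, and our lower bound for GCN uses high-degree nodes to reproduce their ReLU obstruction with a smooth activation.

\textbf{Function values.} For two-layer networks with a spectrally bounded initialization, \citet{daniely} give a bound that is logarithmic in the width, and \citet{magen} give a width-free bound for smooth activations. Lemma~\ref{layer} is a weighted version of such estimates without logarithms, proved by a different argument. The proof of Lemma~\ref{prop} is related to the path sampling of \citet{barron}.

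\section{Preliminaries}

\subsection{Notations}
An undirected graph on $n$ nodes has adjacency matrix $\mb A$ and degree matrix $\mb D$, and $\A=(\mb D+\mb I)^{-1/2}(\mb A+\mb I)(\mb D+\mb I)^{-1/2}$. The number $\kappa\in[1,n]$ is an upper bound on the \emph{degree ratio} $(\deg_{\max}+1)/(\deg_{\min}+1)$, so $\kappa=n$ allows all graphs. Node $i$ carries an instance $z_i=(\mb x_i,y_i)$, and $\mb X$ has rows $\mb x_i$. A uniformly random set of $m\ge1$ nodes is used for training and the other $u\ge1$ nodes for testing. We put $s=\min\{m,u\}$, so that $n^{3/2}/(mu)$ is of order $\sqrt n/s$. We write $\|\cdot\|$ for the spectral norm and $\odot$ for the entrywise product.

We consider networks of depth $L\ge2$ of the form
\begin{equation}\label{net}
\mb H_0=\mb X,\qquad \mb Z_l=\G_l\mb H_{l-1}\W_l,\qquad \mb H_l=\sigma_l(\mb Z_l)\quad(1\le l\le L),\qquad \mb F=\G_{L+1}\mb H_L .
\end{equation}
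Each $\G_l$ is a convex combination of $\mb I,\A,\A^2,\dots$, and each $\sigma_l$ is either the identity or an activation $\sigma$ applied entrywise. The prediction is $\hat{\mb Y}={\rm softmax}(\mb F)$ and the loss is $\ell(\w;z_i)=-\log\hat{\mb Y}_{iy_i}$. The vector $\w$ of all parameters ranges over the Euclidean ball $\mathcal W$ of radius $r\ge1$ around an initial point $\w^{(1)}$. Let $R_m$ and $R_u$ be the average losses on the training and test nodes. The \emph{loss gap} and the \emph{gradient gap} are
\[
\Gamma_0=\sup_{\w\in\mathcal W}|R_m(\w)-R_u(\w)|,\qquad
\Gamma_1=\sup_{\w\in\mathcal W}\|\nabla R_m(\w)-\nabla R_u(\w)\|_2 .
\]
These are the suprema that \citet{tang} bound in their proofs. We write $\Gamma_0^*$ and $\Gamma_1^*$ for the worst-case values of $\E\Gamma_0$ and $\E\Gamma_1$, given $m$, $u$ and $\kappa$. The worst case is over all graphs, dimensions, widths, features, labels and initial points that satisfy the assumptions below. All of these are fixed before the split is drawn.

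\subsection{Assumptions}
\begin{assumption}\label{a1}
The features satisfy $\|\mb x_i\|_2\le c_X$ and there are at most $c_Y$ classes, where $c_X\ge1$ and $c_Y\ge2$.
\end{assumption}
\begin{assumption}\label{a2}
On $\mathcal W$ we have $\|\W_1\|\le c_W$ and $\|\W_l\|_F\le c_W$ for $l\ge2$, where $c_W\ge r+1$.
\end{assumption}
\begin{remark}
When $L=2$, we have $\|\W_2\|_F\le\sqrt{c_Y}\|\W_2\|$. So for the two-layer models of \citet{tang} this is just their spectral norm assumption, and it allows wide random initializations. The Frobenius norm is an extra requirement only for the inner layers of deeper networks.
\end{remark}
\begin{assumption}\label{a3}
The activation is differentiable and $\sigma(0)=0$. For some $P\ge1$ and $\alpha\in(0,1]$, we have $|\sigma'|\le P$ and $|\sigma'(x)-\sigma'(y)|\le P|x-y|^\alpha$, and $\sigma'$ has total variation at most $P$.
\end{assumption}
\begin{remark}
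This holds with $\alpha=1$ for tanh, GELU and SiLU. It holds with $P=2$ for the \emph{modified ReLU} of \citet{tang}, which is given by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(1+\alpha)x_+^\alpha\}$.
\end{remark}
The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $c_X,c_Y,c_W,r,P,\alpha$ and $L$, unless we say otherwise.

\section{Theoretical Results}
Section~\ref{general} gives upper bounds for all networks of the form \eqref{net}. Section~\ref{cases} shows that they are sharp for the four models. Assumptions~\ref{a1}, \ref{a2} and \ref{a3} are in force throughout, and the proofs are in the Appendix.

\subsection{General Results}\label{general}
We start with the loss, as a point of comparison.
\begin{proposition}\label{loss}
On every graph, $\E\Gamma_0\lesssim s^{-1/2}$.
\end{proposition}
For gradients the graph matters. It enters through the vectors $\h_l=\G_l\cdots\G_1\one$, which record how much propagation can amplify a feature at each node. For $\beta\in[\frac12,1]$ put
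\[
\Lambda_\beta=\max_{l:\ \sigma_l=\sigma}\|\h_l\|_2^{1-\beta}\|\h_l\|_\infty^{2\beta-1},
\]
with $\Lambda_\beta=0$ if all layers are linear. By Lemma~\ref{graph}, $\Lambda_\beta\le n^{(1-\beta)/2}\kappa^{\beta-1/2}$.

\begin{theorem}\label{upper}
For every $\beta\in[\frac12,1]$,
\begin{equation}\label{main}
\E\Gamma_1\lesssim\Psi_\beta:=\min\Big\{1,\frac{\Lambda_\beta}{\sqrt s}\Big\}^{\min\{1,\alpha/\beta\}}+\min\Big\{\sqrt{\frac\kappa s},\ s^{-1/4}\Big\}.
\end{equation}
For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\Gamma_1\lesssim(\Psi_\beta+\sqrt\kappa/s)\log(2/\delta)$.
\end{theorem}
\begin{remark}
The first term of \eqref{main} comes from the activations and the second from the softmax. Neither involves the number of parameters. The bound is uniform over $\mathcal W$, so it covers the iterates of any optimizer while they stay in $\mathcal W$.
\end{remark}

\subsection{Case Studies of Popular GNNs}\label{cases}

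\textbf{GCN.} Here $\G_l=\A$ for $l\le L$ and $\G_{L+1}=\mb I$, and only the last layer is linear.

\begin{theorem}\label{gcn}
For GCN of any fixed depth $L\ge2$ with the modified ReLU, $\Gamma_0^*\asymp s^{-1/2}$, and the following hold.
\begin{itemize}
\item[(a).] If $\alpha\in(0,\frac12]$, then
\[
\Gamma_1^*\asymp\min\Big\{1,\ \frac\kappa s,\ \frac n{s^2}\Big\}^{\alpha/2}.
\]
\item[(b).] If $\alpha\in[\frac12,1]$, then
\[
\Gamma_1^*\asymp\min\Big\{1,\ \Big(\frac\kappa s\Big)^{\alpha/2},\ \frac{n^{(1-\alpha)/2}\kappa^{\alpha-1/2}}{\sqrt s},\ \frac{n^{1/4}}{\sqrt s}\Big\}.
\]
\end{itemize}
In particular, over all graphs, $\Gamma_1^*\asymp\min\{1,n^{3/2}/(mu)\}^{\min\{\alpha,1/2\}}$.
\end{theorem}
\begin{remark}
A star explains the threshold. A hub with $\Delta$ leaves multiplies their common feature by about $\sqrt\Delta$, and returns its hidden state to each leaf with weight about $1/\sqrt\Delta$. Every leaf therefore sees the activation $x\mapsto\sigma(\sqrt\Delta\,x)/\sqrt\Delta$, whose derivative changes by a constant over a distance $1/\sqrt\Delta$. A unit weight vector can move the inputs of $m$ stars independently by $1/\sqrt m$. Hence $m$ stars of size $m$ are enough to produce a constant gap, and they occupy $m^2$ nodes. The upper bound says that no graph does this with substantially fewer nodes. Our examples have feature dimension up to $s+1$, so they are consistent with the dimension-dependent bound of \citet{tang}.
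\end{remark}

A smoother activation does not move the threshold.
\begin{proposition}\label{anysigma}
Consider two-layer GCN over all graphs, with any nonlinear $\sigma$ that satisfies Assumption~\ref{a3}. For $n\ge n_0(\sigma)$, we have $\Gamma_1^*\ge c(\sigma)\min\{1,n^{1/4}/\sqrt s\}$, and this order is exact if $\alpha\ge\frac12$. For every $\alpha$, as $n\to\infty$, we have $\Gamma_1^*\to0$ if and only if $s/\sqrt n\to\infty$.
\end{proposition}

A supremum over $\mathcal W$ might be attained only at parameters that training never visits. The next theorem shows that this is not so. SGD is the iteration $\w^{(t+1)}=\w^{(t)}-\eta_t\nabla\ell(\w^{(t)};z_{j_t})$, where the $j_t$ are independent uniform training nodes and $\eta_t=1/(t+t_0)$.

\begin{theorem}\label{sgd}
Let $4\le m\le u$, and consider two-layer GCN with the modified ReLU. There are a graph of degree ratio at most $\kappa$, features, labels and an initial point such that the following holds for every $t_0\ge16\min\{\kappa,n/m\}$. With probability at least $1-(3/4)^m$, SGD stays within distance $1$ of $\w^{(1)}$ and converges to a local minimizer $\w^\infty$ of $R_m$ with
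\[
\nabla R_m(\w^\infty)=\mb 0,\qquad \|\nabla R_u(\w^\infty)\|_2\gtrsim\min\Big\{1,\ \frac\kappa m,\ \frac n{m^2}\Big\}^{\alpha/2}.
\]
\end{theorem}
So SGD exhibits the threshold $m\asymp\sqrt n$ for every $\alpha$. It attains the exact order of Theorem~\ref{gcn} whenever $\alpha\le\frac12$ or $n\ge\kappa m$.

\medskip
\textbf{SGC.} Here $\mb F=\A^2\mb X\W_1\W_2$.
\begin{proposition}\label{sgc}
For SGC, $\Gamma_0^*\asymp s^{-1/2}$ and $\Gamma_1^*\asymp\min\{\sqrt{\kappa/s},\,s^{-1/4}\}$.
\end{proposition}
Even this linear model misses the rate $s^{-1/2}$, because the softmax is steep at hubs. But the softmax at a hub affects only the loss of that hub, and hubs are rare. This is why the rate does not depend on $n$.

\medskip
\textbf{APPNP and GPR-GNN.} Here $\mb F=g(\A)\,\sigma(\sigma(\mb X\W_1)\W_2)$, where $g$ has order $K\ge1$. APPNP uses $g(\A)=\sum_{k<K}\gamma(1-\gamma)^k\A^k+(1-\gamma)^K\A^K$ with a fixed $\gamma\in[0,1)$. GPR-GNN uses $g(\A)=\sum_{k=0}^K\gamma_k\A^k$, where $\bm\gamma$ is part of $\w$ and $\|\bm\gamma\|_2\le c_W$ on $\mathcal W$.
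\begin{proposition}\label{dec}
For APPNP and GPR-GNN with the modified ReLU, $\Gamma_0^*\asymp s^{-1/2}$ and
\[
\Gamma_1^*\asymp s^{-\alpha/2}+\min\{\sqrt{\kappa/s},\,s^{-1/4}\}.
\]
For APPNP the constants may depend on $\gamma$ but not on $K$. For GPR-GNN they may depend on $K$.
\end{proposition}
When $s\asymp n$, these models and GCN have the same worst-case order over all graphs. They separate only when labels are scarce.

\begin{remark}
The dependence on the graph is caused by the symmetric normalization. If $\A$ is replaced by the mean aggregator $(\mb D+\mb I)^{-1}(\mb A+\mb I)$, then $\h_l=\one$ for all $l$. The proof of Theorem~\ref{upper} then gives $\E\Gamma_1\lesssim s^{-\alpha/2}$ for GCN on every graph.
\end{remark}

\section{Discussion and Conclusion}
We have determined the worst-case gradient gap of four standard GNNs. Their loss gaps have the same order, but among them only GCN needs more labels as the graph grows in order for its gradients to generalize.

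Several limitations remain. (1) The lower bounds use forests of stars, and we report no experiments. On a given graph, Theorem~\ref{upper} is only an upper bound. (2) When $\alpha>\frac12$ and $n<m\min\{\kappa,m\}$, we do not know whether SGD attains the uniform rate. (3) Our constants grow with the depth and the number of classes, and we do not treat residual models such as GCNII.

\appendix
\section{Notations and Lemmas}
Put $\xi_i=1/m$ on training nodes and $\xi_i=-1/u$ on test nodes, so that $R_m-R_u=\sum_i\xi_i\ell(\cdot;z_i)$. Let $\bm\zeta$ be a standard Gaussian vector in $\R^n$. For a bounded class $\F\subset\R^n$ and a positive vector $\h$, we write $\F\preceq\h$ if
\[
\omega_{\mb a}(\F):=\E\sup_{\f\in\F}\Big|\sum_i\zeta_ia_if_i\Big|\le\|\mb a\odot\h\|_2\qquad\text{for all }\mb a\in\R^n .
\]
Taking $\mb a=\e_i$ shows that then $|f_i|\le2h_i$ for all $\f\in\F$. The quantity $\omega_{\mb a}$ is subadditive under sums and unions of classes. It does not change when $\F$ is replaced by its absolutely convex hull ${\rm aco}(\F)$.

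We use two standard Gaussian inequalities \citep{blm}. The Sudakov--Fernique inequality says that centered Gaussian processes with $\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$ satisfy $\E\sup X_t\le\E\sup Y_t$. If some $X_t$ is identically zero, symmetry then gives $\E\sup|X_t|\le2\E\sup Y_t$. Gaussian concentration says that an $M$-Lipschitz function of $\bm\zeta$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2M^2)}$.

\begin{lemma}\label{graph}
The vectors $\h_l$ are positive, $\|\h_l\|_2\le\sqrt n$ and $\|\h_l\|_\infty\le\sqrt\kappa$.
\end{lemma}
\begin{proof}
Each $\G_l$ has nonnegative entries, a positive diagonal and spectral norm $1$. It fixes the vector with entries $\sqrt{(\deg_i+1)/(\deg_{\min}+1)}$, which lies between $\one$ and $\sqrt\kappa\,\one$.
\end{proof}

\begin{lemma}\label{prop}
If $\F\preceq\h$, and $\G$ has nonnegative entries and a positive diagonal, then $\G\F\preceq\G\h$.
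\end{lemma}
\begin{proof}
Put $\mb k=\G\h$. Draw independent nodes $J_i$ with $\Pr(J_i=j)=G_{ij}h_j/k_i$, so that $(\G\f)_i=k_i\E[f_{J_i}/h_{J_i}]$. Given the $J_i$, the process $\f\mapsto\sum_i\zeta_ia_ik_if_{J_i}/h_{J_i}$ has the law of $\f\mapsto\sum_j\zeta_ja'_jf_j$, where $(a'_jh_j)^2=\sum_{i:J_i=j}a_i^2k_i^2$. Since $\|\mb a'\odot\h\|_2=\|\mb a\odot\mb k\|_2$, Jensen's inequality gives $\omega_{\mb a}(\G\F)\le\E\,\omega_{\mb a'}(\F)\le\|\mb a\odot\mb k\|_2$.
\end{proof}

\begin{lemma}\label{contr}
Let $\F_p\preceq\h^{(p)}$ for $p\le q$. Let $\psi_i:\R^q\to\R$ vanish at $\mb 0$. Suppose that $|\psi_i(\mb x)-\psi_i(\mb x')|\le\sum_pM^{(p)}_i|x_p-x_p'|$ whenever $x_p$ and $x'_p$ are $i$-th coordinates of elements of $\F_p\cup\{\mb 0\}$ for each $p$. Then
\[
\big\{(\psi_i(f^{(1)}_i,\dots,f^{(q)}_i))_{i\le n}:\ \f^{(p)}\in\F_p\big\}\preceq2q\sum_p\mb M^{(p)}\odot\h^{(p)} .
\]
\end{lemma}
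\begin{proof}
Add $\mb 0$ to each class, and compare with the process $\sqrt q\sum_{p,i}\zeta_{pi}a_iM^{(p)}_if^{(p)}_i$, where the $\zeta_{pi}$ are independent standard Gaussians. Sudakov--Fernique gives the bound $2\sqrt q\sum_p\|\mb a\odot\mb M^{(p)}\odot\h^{(p)}\|_2$. Now apply Cauchy--Schwarz to the sum over $p$.
\end{proof}

\begin{lemma}\label{smooth}
Let $\phi$ be $\beta$-H\"older with constant $M$, and put $\phi_\eta(x)=\eta^{-1}\int_0^\eta\phi(x+t)\,dt$ for $\eta>0$. Then $|\phi_\eta-\phi|\le M\eta^\beta$, and $\phi_\eta$ is $\beta'$-H\"older with constant $M\eta^{\beta-\beta'}$ for every $\beta'\in[\beta,1]$.
\end{lemma}
\begin{proof}
The first claim is immediate. For $|x-y|\le\eta$, use $|\phi_\eta'|\le M\eta^{\beta-1}$. For $|x-y|>\eta$, use $|\phi_\eta(x)-\phi_\eta(y)|\le M|x-y|^\beta$.
\end{proof}

The next lemma is the source of the factor $n^{1/4}$. It smooths $\phi$ at a different scale at each node.

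\begin{lemma}\label{holder}
Let $\F\preceq\h$, and let $\phi$ be $\beta$-H\"older with constant $M$, where $\beta\in[\frac12,1]$. Put $\lambda=\|\h\|_2^{1-\beta}\|\h\|_\infty^{2\beta-1}$. Then $\phi(\F)\preceq(|\phi(0)|+4M\lambda)\one$.
\end{lemma}
\begin{proof}
Define $\eta_i$ by $\eta_i^\beta=\lambda h_i/\|\h\|_2$, and write
\[
\phi(f_i)=\phi(0)+[\phi_{\eta_i}(f_i)-\phi_{\eta_i}(0)]+\varepsilon_i,\qquad|\varepsilon_i|\le2M\eta_i^\beta .
\]
The first term contributes at most $|\phi(0)|\|\mb a\|_2$ to $\omega_{\mb a}$. The last contributes at most $2M\sum_i|a_i|\eta_i^\beta\le2M\lambda\|\mb a\|_2$. Since $\beta\ge\frac12$,
\[
h_i\eta_i^{\beta-1}=\big(h_i^{2\beta-1}\|\h\|_2^{1-\beta}\big)^{1/\beta}\lambda^{1-1/\beta}\le\lambda .
\]
By Lemmas~\ref{contr} and \ref{smooth}, the middle term therefore also contributes at most $2M\lambda\|\mb a\|_2$.
\end{proof}

\begin{lemma}\label{layer}
Let $\F\preceq\h$ be absolutely convex, and let $\sigma$ satisfy Assumption~\ref{a3}. Fix finitely many $\mb b_k\in\R^n$ with $\sum_kb_{ki}^2\le h_i^2$ for all $i$. Then, with an absolute constant $C$,
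\[
\Big\{\sum_kv_k\sigma(\mb b_k+\lambda_k\f_k):\ \|\mb v\|_2\le1,\ \|\bm\lambda\|_2\le1,\ \lambda_k\ge0,\ \f_k\in\F\Big\}\preceq CP\h .
\]
\end{lemma}
\begin{proof}
By scaling, assume $P=1$ and $\|\mb a\odot\h\|_2=1$. Put $\nu_k=\|\mb a\odot\mb b_k\|_2$, so that $\sum_k\nu_k^2\le1$. Define $\psi_{ki}$ by
\[
\sigma(b_{ki}+x)=\sigma(b_{ki})+\sigma(x)+\psi_{ki}(x).
\]
We bound the contributions of the three terms to $\omega_{\mb a}$.

\textbf{Part A.} By Cauchy--Schwarz, the first term contributes at most $(\sum_k\|\mb a\odot\sigma(\mb b_k)\|_2^2)^{1/2}\le1$.

\textbf{Part B.} Since $\sum_k|v_k|\lambda_k\le1$, the second term lies in ${\rm aco}\{\sigma(\lambda\f)/\lambda:\lambda\in(0,1],\f\in\F\}$. Let $V(t)\le1$ be the variation of $\sigma'$ on $[-t,t]$, and put $\chi_i(\lambda)=\int_0^{2h_i}V(\lambda t)\,dt$. From $\sigma(\lambda x)/\lambda=\int_0^x\sigma'(\lambda t)\,dt$ we get, for $|x|,|x'|\le2h_i$,
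\[
|\sigma(\lambda x)/\lambda-\sigma(\lambda'x')/\lambda'|\le|x-x'|+|\chi_i(\lambda)-\chi_i(\lambda')| .
\]
Each $\chi_i$ is nondecreasing with values in $[0,2h_i]$. Hence $\tau(\lambda)=\sum_ia_i^2\chi_i(\lambda)^2$ lies in $[0,4]$, and $\sum_ia_i^2(\chi_i(\lambda)-\chi_i(\lambda'))^2\le|\tau(\lambda)-\tau(\lambda')|$. Apply Sudakov--Fernique with the process $\sqrt2(\sum_i\zeta_ia_if_i+B_{\tau(\lambda)})$, where $B$ is an independent Brownian motion. As $\E\sup_{[0,4]}B\le2$, the contribution is at most $6\sqrt2$.

\textbf{Part C.} The function $\psi_{ki}$ vanishes at $0$, is $2$-Lipschitz, and is bounded by $2|b_{ki}|$. For $\lambda\ge0$ put $U_k(\lambda)=\sup_{\f\in\F}|\sum_i\zeta_ia_i\psi_{ki}(\lambda f_i)|$. It is nondecreasing in $\lambda$, it is $2\nu_k$-Lipschitz in $\bm\zeta$, and $\E U_k(\lambda)\le4\lambda$ by Lemma~\ref{contr}. Let $Y_k=\sup_{\lambda\ge0}(U_k(\lambda)-5\lambda)\ge0$. If $\nu_k=0$, then $Y_k=0$. Otherwise, rounding $\lambda$ up to a multiple of $\nu_k$ gives
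\[
Y_k\le5\nu_k+\sup_{j\ge1}\big(U_k(j\nu_k)-\E U_k(j\nu_k)-j\nu_k\big)_+ .
\]
By Gaussian concentration, the $j$-th term has second moment at most $8\nu_k^2e^{-j^2/8}$. So $\E Y_k^2\le C\nu_k^2$. The contribution is at most $\E\sup_{\mb v,\bm\lambda}\sum_k|v_k|(5\lambda_k+Y_k)\le5+(\sum_k\E Y_k^2)^{1/2}\le C$.
\end{proof}

\begin{lemma}\label{sample}
Let $\mathcal D\subset[-M,M]^n$ and $\F\preceq\h$. Suppose that for every $\mb d\in\mathcal D$ there is $\f\in\F$ with $|d_i-f_i|\le\varepsilon_i$ for all $i$. Put $\mu=\|\h\|_2/\sqrt{ns}+\|\bm\varepsilon\|_1/n$ and $U=\sup_{\mb d\in\mathcal D}|\langle\bm\xi,\mb d\rangle|$. Then $\E U\le C\mu$, and $U\le C(\mu+M/s)\log(2/\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $S$ be the side of the split with $s$ nodes, and let $\bar d$ be the mean of the entries of $\mb d$. Define the convex function $\Phi(\mb x)=s^{-1}\sup_{\mb d}|\sum_ix_i(d_i-\bar d)|$. Then $U=\frac n{n-s}\Phi(\one_S)\le2\Phi(\one_S)$.

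Let $N_i$ count the occurrences of $i$ among $s$ independent uniform nodes. Every convex function has an expectation at $\one_S$ that is at most its expectation at $\mb N$ (\citealp[Theorem~4]{hoeffding}; see \citealp{gross}, for vectors). Gaussian symmetrization, with $\mb a=(\sqrt{N_i})_i$, gives
\[
\E\Phi(\mb N)\le\frac{\sqrt{2\pi}}s\,\E\,\omega_{\mb a}(\F)+\frac{2\|\bm\varepsilon\|_1}n\le\frac{\sqrt{2\pi}}s\Big(\sum_i\frac snh_i^2\Big)^{1/2}+\frac{2\|\bm\varepsilon\|_1}n\le3\mu .
\]
For the tail we use Theorem~6.21 of \citet{lt}: if $Z$ is the norm of a sum of independent centered vectors of norm at most $b$, then $\E\exp(Z/(C(\E Z+b)))\le2$. Apply this to $Z=\Phi(\mb N)$ with $b=2M/s$, transfer it to $\one_S$ by convexity, and use Markov's inequality.
\end{proof}

The last two lemmas are used for the lower bounds.

\begin{lemma}\label{block}
Let $V_1,\dots,V_N$ be disjoint sets with at most $n/2$ nodes in total. Let $\mb d\in\R^n$, and suppose that each $V_k$ has at least $b>0$ nodes with $|d_i|\ge\theta$. Then
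\[
\E\max_{J\subseteq[N]}\Big|\sum_{k\in J}\sum_{i\in V_k}\xi_id_i\Big|\ge c\,\theta N\min\Big\{\frac bn,\sqrt{\frac b{ns}}\Big\}.
\]
\end{lemma}
\begin{proof}
We may round $b$ up to an integer. The maximum is at least $\frac12\sum_k|X_k|$, where $X_k=\sum_{i\in V_k}\xi_id_i$. Fix $k$, and pair each node of $V_k$ with a different node outside $V_k$. Call a pair \emph{split} if it has exactly one training node. Given the number of training nodes in every pair, $X_k$ equals a constant plus $\frac12(\frac1m+\frac1u)\sum_{i\ \rm split}\epsilon_id_i$, with independent uniform signs $\epsilon_i$. Choose $b$ nodes of $V_k$ with $|d_i|\ge\theta$, and let $Z$ count those that lie in split pairs. Symmetry and Khintchine's inequality give $\E|X_k|\ge c\theta s^{-1}\E\sqrt Z$.

A pair is split with probability $p=2mu/(n(n-1))\ge s/n$. Two given pairs are both split with probability $2p(m-1)(u-1)/((n-2)(n-3))\le6p^2$. By H\"older's inequality,
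\[
\E\sqrt Z\ge\frac{(\E Z)^{3/2}}{(\E Z^2)^{1/2}}\ge\frac{bp}{\sqrt{1+6bp}}\ge c\min\Big\{\frac{bs}n,\sqrt{\frac{bs}n}\Big\}.\qedhere
\]
\end{proof}

A \emph{$\Delta$-star} is a connected component with a hub $o$ and $\Delta-1$ leaves. A $1$-star is an isolated node.
\begin{lemma}\label{star}
On a $\Delta$-star, $(\A^k\one)_i\ge\sqrt{(\deg_i+1)/8}$ for all $k\ge1$. In particular, $(\A^k\one)_o\ge\sqrt{\Delta/8}$.
\end{lemma}
\begin{proof}
We have $\A_{oo}=1/\Delta$. For a leaf $i$, we have $\A_{ii}=\frac12$ and $\A_{io}=1/\sqrt{2\Delta}$. Summing the rows proves the case $k=1$. The rest follows because $\A$ is nonnegative and fixes $(\sqrt{\deg_i+1})_i$.
\end{proof}

\section{Proof of Main Results}
\subsection{Proof of Section~\ref{general}}

\subsubsection{Proof of Proposition~\ref{loss}}
Put $\h_0=\one$ and $\mathcal H_l={\rm aco}\{\mb H_l\mb v:\w\in\mathcal W,\|\mb v\|_2\le1\}$. We show by induction that
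\begin{equation}\label{forward}
\mathcal H_l\preceq C\h_l .
\end{equation}
For $l=0$, we have $\omega_{\mb a}(\mathcal H_0)=\E\|\sum_i\zeta_ia_i\mb x_i\|_2\le c_X\|\mb a\|_2$. If \eqref{forward} holds for $l-1$, then Lemma~\ref{prop} gives $\mathcal Z_l:=c_W\G_l\mathcal H_{l-1}\preceq C\h_l$. Every column of $\mb Z_l$ belongs to $\mathcal Z_l$. Moreover, the $k$-th column has the form $\mb b_k+\lambda_k\f_k$ with $\f_k\in\mathcal Z_l$ and $\|\bm\lambda\|_2\le1$, as follows.
\begin{itemize}
\item For $l\ge2$, take $\mb b_k=\mb 0$ and $\lambda_k=\|\W_l\e_k\|_2/c_W$.
\item For $l=1$, take $\mb b_k=\G_1\mb X\W_1^{(1)}\e_k$ and $\lambda_k=\|(\W_1-\W_1^{(1)})\e_k\|_2/c_W$. Here $\sum_kb_{ki}^2\le(c_Xc_Wh_{1,i})^2$.
\end{itemize}
The identity also satisfies Assumption~\ref{a3}, so Lemma~\ref{layer} gives \eqref{forward} for both kinds of layer.

By Lemma~\ref{prop}, the columns of $\mb F$ lie in a class $\preceq C\h_{L+1}$. The cross-entropy is $1$-Lipschitz in each logit. Subtracting its value at zero logits does not change $R_m-R_u$. After this subtraction, the loss vectors form a class $\preceq C\h_{L+1}$ by Lemma~\ref{contr}. Lemmas~\ref{sample} and \ref{graph} finish the proof.\qed

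\subsubsection{Proof of Theorem~\ref{upper}}
We have $\Gamma_1=\sup_{\mb d\in\mathcal D}|\langle\bm\xi,\mb d\rangle|$, where $\mathcal D$ consists of the vectors with entries $d_i=\langle\nabla\ell(\w;z_i),\dot\w\rangle$ for $\w\in\mathcal W$ and $\|\dot\w\|_2\le1$. A dot denotes the derivative in the direction $\dot\w$. By the chain rule, $\dot{\mb H}_0=\mb 0$ and
\begin{gather}
\dot{\mb H}_l=\sigma_l'(\mb Z_l)\odot\big[\G_l(\dot{\mb H}_{l-1}\W_l+\mb H_{l-1}\dot\W_l)\big],\label{tangent}\\
\dot{\mb F}=\G_{L+1}\dot{\mb H}_L,\qquad d_i=\sum_y(\hat{\mb Y}_{iy}-1_{\{y_i=y\}})\dot{\mb F}_{iy}.\label{dir}
\end{gather}

\textbf{Part A. Smoothing.} If $\beta\le\alpha$, or if all layers are linear, put $\phi=\sigma'$, $M=2P$ and $\varepsilon=0$. Otherwise put $\eta=(\Lambda_\beta/\sqrt s)^{1/\beta}$, $\phi=(\sigma')_\eta$, $M=P\eta^{\alpha-\beta}$ and $\varepsilon=\eta^\alpha$. Then $|\phi|\le P$ and $|\phi-\sigma'|\le P\varepsilon$. If some layer is nonlinear, then $\phi$ is $\beta$-H\"older with constant $M$. In all cases,
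\begin{equation}\label{balance}
\varepsilon+M\Lambda_\beta/\sqrt s\lesssim(\Lambda_\beta/\sqrt s)^{\min\{1,\alpha/\beta\}} .
\end{equation}
Let $\phi^{(l)}=\phi$ on nonlinear layers and $\phi^{(l)}=1$ on linear layers. Define $\mb T_0=\mb 0$ and
\[
\mb T_l=\phi^{(l)}(\mb Z_l)\odot\big[\G_l(\mb T_{l-1}\W_l+\mb H_{l-1}\dot\W_l)\big].
\]
We have $\G_l\h_{l-1}=\h_l$, $\|\W_l\|\le c_W$ and $\|\dot\W_l\|\le1$. Comparing with \eqref{tangent}, induction gives the row bounds
\begin{equation}\label{rows}
\|(\mb H_l)_{i*}\|_2+\|(\dot{\mb H}_l)_{i*}\|_2+\|(\mb T_l)_{i*}\|_2\le Ch_{l,i},\qquad\|(\dot{\mb H}_l-\mb T_l)_{i*}\|_2\le C\varepsilon h_{l,i}.
\end{equation}

\textbf{Part B. The hidden layers.} Put $B=1+M\Lambda_\beta$, and let $\mathcal T_l$ be the absolutely convex hull of all $\mb T_l\mb v$ with $\w\in\mathcal W$, $\|\dot\w\|_2\le1$ and $\|\mb v\|_2\le1$. We claim that
\begin{equation}\label{tclass}
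\mathcal T_l\preceq CB\h_l .
\end{equation}
This is trivial for $l=0$. Assume it for $l-1$, and put $\mathcal U=\G_l\mathcal T_{l-1}\cup\G_l\mathcal H_{l-1}$. By \eqref{forward} and Lemma~\ref{prop}, $\mathcal U\preceq CB\h_l$. By \eqref{rows}, the $i$-th coordinates of its elements are at most $Ch_{l,i}$ in absolute value, with no factor $B$. By Lemma~\ref{holder}, the class $\mathcal S=\phi^{(l)}(\mathcal Z_l)$ satisfies $\mathcal S\preceq CB\one$, and its coordinates are bounded by $P$.

Apply Lemma~\ref{contr} to $\psi_i(x,y)=xy$, with Lipschitz constants $Ch_{l,i}$ in $x$ and $P$ in $y$. It gives $\mathcal S\odot\mathcal U\preceq CB\h_l$. Now
\[
\mb T_l\mb v=\sum_kv_k\,\phi^{(l)}(\mb Z_l\e_k)\odot\big(\G_l\mb T_{l-1}\W_l\e_k+\G_l\mb H_{l-1}\dot\W_l\e_k\big).
\]
We have $\sum_k|v_k|\|\dot\W_l\e_k\|_2\le1$. For $l\ge2$ we have $\sum_k|v_k|\|\W_l\e_k\|_2\le c_W$, and for $l=1$ the term with $\mb T_{l-1}$ vanishes. Hence $\mathcal T_l\subset(c_W+1)\,{\rm aco}(\mathcal S\odot\mathcal U)$, which proves \eqref{tclass}.

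\textbf{Part C. The softmax.} Put $\h=\h_{L+1}$, $\mb T=\G_{L+1}\mb T_L$ and $t=\min\{\sqrt\kappa,s^{1/4}\}\ge1$. The columns of $\mb F$ and $\mb T$ lie in classes $\preceq C\h$ and $\preceq CB\h$, respectively. By \eqref{rows}, $|\mb T_{iy}|+|d_i|\le Ch_i$.

If $h_i\le t$, let $f_i$ be the expression for $d_i$ in \eqref{dir} with $\mb T$ in place of $\dot{\mb F}$. If $h_i>t$, let $f_i=0$. As a function of $(\mb F_{i*},\mb T_{i*})$, the value $f_i$ vanishes at zero. It is $Ct$-Lipschitz in each $\mb F_{iy}$ and $1$-Lipschitz in each $\mb T_{iy}$. By Lemma~\ref{contr}, the vectors $\f$ form a class $\preceq C(t+B)\h$. Also,
\[
|d_i-f_i|\le Ch_i\big(\varepsilon+1_{\{h_i>t\}}\big).
\]
We now use Lemma~\ref{graph}. First, $\|\h\|_1\le n$. If $t=\sqrt\kappa$, then no $h_i$ exceeds $t$. If $t=s^{1/4}$, then $n^{-1}\sum_{h_i>t}h_i\le1/t=t/\sqrt s$. So Lemma~\ref{sample} applies with $\mu\lesssim\varepsilon+(B+t)/\sqrt s$, and the entries of $\mathcal D$ are bounded by $C\sqrt\kappa$. It also applies with $\F=\{\mb 0\}$ and $\mu\lesssim1$. Taking the better of the two and using \eqref{balance} proves both claims.\qed

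\subsection{Proof of Section~\ref{cases}}
\textbf{The hard instances.} Let $N$ and $\Delta$ be positive integers with $N\Delta\le n/2$. Form $N$ \emph{blocks} $V_1,\dots,V_N$, each consisting of $\lfloor n/(2N\Delta)\rfloor\ge n/(4N\Delta)$ disjoint $\Delta$-stars. The nodes of $V_k$ have feature $(\e_0+\e_k)/\sqrt2\in\R^{N+1}$. The other nodes are isolated and have feature $\mb 0$. The degree ratio is at most $\Delta$. There are two classes, every label is $2$, all hidden widths are $2$, and $\w^{(1)}=\mb 0$.

We also allow real $N,\Delta\ge1$ with $N\Delta\le n$. In that case each of the two numbers $x$ is replaced by $\max\{1,\lfloor x/2\rfloor\}$, which affects only constants.

For $J\subseteq[N]$, put $\mb v_J=N^{-1/2}\sum_{k\in J}\e_k$, and let $\epsilon=1/(2\sqrt L)$. In each proof we choose parameters $\w_J$ of norm at most $1$, a partial derivative $\partial$, and a vector $\mb d$ independent of $J$, such that
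\begin{equation}\label{switch}
\partial\ell(\w_J;z_i)-\partial\ell(\w_\emptyset;z_i)=d_i\,1_{\{i\in\bigcup_{k\in J}V_k\}} .
\end{equation}
Then $2\Gamma_1$ is at least the maximum in Lemma~\ref{block}.

\subsubsection{Proof of Theorem~\ref{gcn}}
\textbf{Upper bounds.} The loss is covered by Proposition~\ref{loss}. Put $\rho_\beta=n^{(1-\beta)/2}\kappa^{\beta-1/2}/\sqrt s$. Since $\rho_\beta=\rho_{1/2}^{2-2\beta}\rho_1^{2\beta-1}$, the second term of \eqref{main} is at most $\min\{1,\rho_{1/2},\rho_1\}\le\min\{1,\rho_\beta\}$. Hence $\Gamma_1^*\lesssim\min\{1,\rho_\beta\}^{\min\{1,\alpha/\beta\}}$. Take $\beta\in\{\frac12,1\}$ for (a) and $\beta\in\{\frac12,\alpha,1\}$ for (b). This argument holds for every $\sigma$ that satisfies Assumption~\ref{a3}.

\textbf{Lower bounds.} We show that if $1\le N\le s$, $1\le\Delta\le\kappa$ and $N\Delta\le n$, then
\begin{equation}\label{lower}
\Gamma_1^*\gtrsim\sqrt{N/s}\,\min\{1,\Delta/N\}^{\alpha/2}.
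\end{equation}
Let $\W_1$ have columns $\epsilon\mb v_J$ and $\epsilon\e_0$. Let the first column of $\W_2$ be $(\epsilon,\epsilon)^\top$, and let that of $\W_l$ be $(\epsilon,0)^\top$ for $l\ge3$. All other entries are zero, so $\|\w_J\|_2^2\le(L+2)\epsilon^2\le1$. Let $\partial$ be the derivative in the $\e_0$-entry of the first column of $\W_1$, and put $\h=\A\one$. On the block $V_k$,
\[
\partial\ell(\w_J;z_i)=\frac{\epsilon^{L-1}}{\sqrt2}\,\hat{\mb Y}_{i1}\Big[\A\mb S_{L-1}\cdots\A\mb S_2\,\A\big(\h\odot\sigma'(a\h)\big)\Big]_i,\qquad\mb S_l={\rm diag}(\sigma'(\mb Z_l\e_1)),
\]
where $a=\epsilon/\sqrt{2N}$ if $k\in J$ and $a=0$ otherwise. For $L=2$ there are no factors $\A\mb S_l$. The expression vanishes when $k\notin J$, and it depends on $J$ only through $a$. So \eqref{switch} holds.

The first logit is nonnegative and the second is zero, so $\hat{\mb Y}_{i1}\ge\frac12$. On the blocks, $\h\ge\frac13\one$ by Lemma~\ref{star}, and the second column of $\mb H_1$ is at least $c$. By induction, $\mb Z_l\e_1\ge c\one$ on the blocks for $l\ge2$, so the diagonal of $\mb S_l$ is at least $c$ there. For a leaf $i$ with hub $o$, we have $(\A^{L-1})_{io}\ge2^{2-L}/\sqrt{2\Delta}$ and $h_o\ge\sqrt{\Delta/8}$. All terms are nonnegative, so
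\[
d_i\gtrsim\sigma'\big(\epsilon\sqrt{\Delta/(16N)}\big)\gtrsim\min\{1,\Delta/N\}^{\alpha/2}.
\]
When $\Delta=1$, the same bound holds at every node of the blocks. In either case it holds on at least half of each block. Lemma~\ref{block} with $b=n/(8N)$ gives \eqref{lower}.

For (a), take $N=s$ and $\Delta=\min\{\kappa,n/s\}$. For (b), take $\Delta=\min\{\kappa,\sqrt n\}$ and $N=\min\{s,n/\Delta\}$. If $N=n/\Delta$, then $N\ge\Delta$, and the right side of \eqref{lower} is $n^{(1-\alpha)/2}\Delta^{\alpha-1/2}/\sqrt s$. This is the third or the fourth term in (b). If $N=s$ and $\Delta=\kappa$, it is the smaller of the first two terms. If $N=s$ and $\Delta=\sqrt n$, then $s\le\sqrt n$ and it equals $1$.

For the loss, take $N=\Delta=1$. Then $\ell(\w_{\{1\}};z_i)-\ell(\w_\emptyset;z_i)$ is a positive constant on $V_1$ and zero elsewhere. Lemma~\ref{block} gives $\Gamma_0^*\gtrsim s^{-1/2}$.\qed

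\subsubsection{Proof of Proposition~\ref{anysigma}}
Choose $x_0$ with $\sigma'(x_0)\ne\sigma'(0)$. Take $\Delta=\lfloor\sqrt n/2\rfloor$ and $N=\min\{s,\lfloor\Delta/(1+64x_0^2)\rfloor\}$, and put $\h=\A\one$. Let both columns of $\W_1$ equal $(\sqrt2x_0/h_o)\sum_{k\in J}\e_k$, and let $\W_2$ have columns $(\frac12,-\frac12)^\top$ and $\mb 0$. By Lemma~\ref{star}, $\|\w_J\|_2^2\le32x_0^2N/\Delta+\frac12\le1$. All logits vanish. With $\partial$ as before, \eqref{switch} holds, and at a leaf $i$,
\[
4\sqrt2\,d_i=\frac{h_o}{\sqrt{2\Delta}}\big(\sigma'(x_0)-\sigma'(0)\big)+\frac{h_i}2\big(\sigma'(x_0h_i/h_o)-\sigma'(0)\big).
\]
The first term has absolute value at least $\frac14|\sigma'(x_0)-\sigma'(0)|$. The second tends to $0$ as $n\to\infty$, because $h_i\le1$. For large $n$, Lemma~\ref{block} gives $\Gamma_1^*\ge c(\sigma)\sqrt{N/s}$, which is the claimed bound. The other assertions follow from the upper bound $\Gamma_1^*\lesssim\min\{1,\rho_{1/2}\}^{\min\{1,2\alpha\}}$ proved above.\qed

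\subsubsection{Proof of Theorem~\ref{sgd}}
\textbf{Part A. The instance.} We modify the hard instance. Put
\[
\Delta=\Big\lfloor\min\Big\{\kappa,\frac n{2m}\Big\}\Big\rfloor,\qquad b=\Delta\Big\lfloor\frac n{2m\Delta}\Big\rfloor\in\Big[\frac n{4m},\frac n{2m}\Big],\qquad N=\Big\lfloor\frac{3n}{4b}\Big\rfloor\le3m .
\]
Form $N$ blocks of $b$ nodes, each a union of $\Delta$-stars, with feature $(\e_0+\e_k)/\sqrt2$ on block $k$. The remaining nodes, at least $n/4$ of them, are isolated and have feature $-\e_0$. We call them \emph{anchors}. Every label is $2$. With probability at least $1-(3/4)^m$, some anchor is a training node, and we assume this from now on. The blocks without a training node contain at least $(N-m)b\ge3n/4-b-n/2\ge n/8$ nodes.

The hidden width is one. Write $\W_1=\mb p=(p_0,\dots,p_N)^\top$ and $\W_2=(v/2,-v/2)$. SGD preserves this form of $\W_2$. Initially $v=1$ and $\mb p=\epsilon_0\sum_{k\ge1}\e_k$, where $\epsilon_0=1/(4\sqrt N)$. The features are constant on components. So, with $\h=\A\one$,
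\[
\ell(\w;z_i)=\log\big(1+e^{v\varphi_i(\langle\mb x_i,\mb p\rangle)}\big),\qquad\varphi_i(q)=\sum_j\A_{ij}\sigma(h_jq).
\]
Each $\varphi_i$ is convex and differentiable, and vanishes for $q\le0$. For $q>0$, we have $0<\varphi_i'(q)\le(\A^2\one)_i\le\sqrt\Delta$.

\textbf{Part B. Convergence.} Let $q_t=\langle\mb x_{j_t},\mb p^{(t)}\rangle$, and let $\hat y_t\in(0,1)$ be the predicted probability of class $1$ at $j_t$. One step of SGD reads
\[
\mb p^{(t+1)}=\mb p^{(t)}-\lambda_t\mb x_{j_t},\qquad\lambda_t=\eta_t\hat y_tv^{(t)}\varphi'_{j_t}(q_t),\qquad v^{(t+1)}=v^{(t)}-2\eta_t\hat y_t\varphi_{j_t}(q_t).
\]
Suppose that $v^{(t)}\in[\frac12,1]$ for $t\le T$. Then $\lambda_t\ge0$ and $\lambda_tq_t\ge0$ for these $t$, and $\sum_{t\le T}\lambda_t^2\le\Delta/t_0\le\frac1{16}$. Expanding squares gives
\[
\|\mb p^{(T+1)}\|_2^2+2\sum_{t\le T}\lambda_tq_t=\|\mb p^{(1)}\|_2^2+\sum_{t\le T}\lambda_t^2\le\frac18 .
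\]
Convexity gives $\varphi_i(q)\le q\varphi_i'(q)$, so $0\le v^{(t)}-v^{(t+1)}\le4\lambda_tq_t$. Hence $v^{(T+1)}\in[\frac34,1]$. By induction these bounds hold for all $T$, and they imply $\|\w^{(t)}-\w^{(1)}\|_2<1$.

Each coordinate $p_k$ with $k\ge1$ is nonincreasing and bounded. So the sum of the $\lambda_t$ over steps taken in blocks is finite. Since $p_0$ is bounded, the sum over steps taken at anchors is finite too. As $v^{(t)}$ is monotone, $\w^{(t)}$ converges to some $\w^\infty$.

For each training node $i$, the series $\sum_t\eta_t1_{\{j_t=i\}}$ diverges almost surely, because its terms are independent, with means that sum to infinity and summable variances. If $\langle\mb x_i,\mb p^\infty\rangle$ were positive, then $\sum_t\lambda_t$ would diverge. So $\langle\mb x_i,\mb p^\infty\rangle\le0$ at every training node. Therefore $\nabla R_m(\w^\infty)=\mb 0$ and $R_m(\w^\infty)=\log2$. Near $\w^\infty$ the first entry of $\W_2$ exceeds the second, so $R_m\ge\log2$ there. Thus $\w^\infty$ is a local minimizer.

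\textbf{Part C. The test gradient.} The training anchor forces $p_0^\infty\ge0$. Hence $\partial\ell(\w^\infty;z_i)/\partial p_0$ vanishes at all anchors, and it is nonnegative on all blocks. On a block $k$ without training nodes, $p_k$ never moves, so $q=\langle\mb x_i,\mb p^\infty\rangle\ge\epsilon_0/\sqrt2\gtrsim m^{-1/2}$. We have $\hat{\mb Y}_{i1}\ge\frac12$ and $v^\infty\ge\frac12$. By the symmetry of $\A$ and Lemma~\ref{star}, the derivatives over one star of such a block sum to at least
\[
\frac1{4\sqrt2}\sum_i\varphi_i'(q)=\frac1{4\sqrt2}\sum_jh_j^2\sigma'(h_jq)\ge\frac{\Delta}{32\sqrt2}\,\sigma'\big(q\sqrt{\Delta/8}\big)\gtrsim\Delta\min\{1,\Delta/m\}^{\alpha/2}.
\]
There are at least $n/(8\Delta)$ such stars. So $\partial R_u(\w^\infty)/\partial p_0\gtrsim\min\{1,\Delta/m\}^{\alpha/2}$. Finally, $\Delta\ge\frac14\min\{\kappa,n/m\}$.\qed

\subsubsection{Proof of Propositions~\ref{sgc} and \ref{dec}}
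\textbf{Upper bounds.} SGC and APPNP have the form \eqref{net} with $\G_1=\G_2=\mb I$, and with $\Lambda_1=0$ and $\Lambda_1=1$, respectively. Apply Proposition~\ref{loss} and Theorem~\ref{upper} with $\beta=1$.

For GPR-GNN only the output layer changes. Put $\h=(K+1)^{-1}\sum_k\A^k\one$ and $\mb T=\sum_k\A^k(\gamma_k\mb T_2+\dot\gamma_k\mb H_2)$. By Lemma~\ref{prop} and subadditivity, the columns of $\mb F$ and $\mb T$ lie in classes $\preceq C\h$ and $\preceq CB\h$, where $C$ now depends on $K$. By \eqref{rows}, $|\mb T_{iy}|+|\dot{\mb F}_{iy}|\le Ch_i$ and $|\dot{\mb F}_{iy}-\mb T_{iy}|\le C\varepsilon h_i$. These are the only facts about the output layer that the two proofs use.

\textbf{The softmax term.} Take the hard instance with $N=\Delta=\min\{\kappa,\sqrt s\}$. Let $\W_1$ have columns $\epsilon(\e_0+\mb v_J)$ and $\epsilon\e_0$, and let $\W_2=\epsilon\mb I$. For GPR-GNN choose $g(\A)=\epsilon\A$, and for SGC write $g(\A)=\A^2$. Then $\|\w_J\|_2^2\le6\epsilon^2\le1$. Put $\h=g(\A)\one$, so that $h_o\gtrsim\sqrt\Delta$ by Lemma~\ref{star}.

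Let $\tau(x)=\epsilon x$ for SGC, and $\tau(x)=\sigma(\epsilon\sigma(x))$ otherwise. Put $a_0=\epsilon/\sqrt2$. On $V_k$ the two logits are $h_i\tau(a_0+a)$ and $h_i\tau(a_0)$, where $a=\epsilon/\sqrt{2N}$ if $k\in J$ and $a=0$ otherwise. Let $\partial$ be the derivative in the $\e_0$-entry of the second column of $\W_1$. Then \eqref{switch} holds with
\[
|d_i|=\frac{h_i\tau'(a_0)}{\sqrt2}\Big(\frac1{1+e^{-\delta_i}}-\frac12\Big),\qquad\delta_i=h_i\big(\tau(a_0+\epsilon/\sqrt{2N})-\tau(a_0)\big).
\]
The function $\tau$ is convex and $\tau'(a_0)>0$. So $\delta_o\gtrsim\sqrt{\Delta/N}=1$ and $|d_o|\gtrsim\sqrt\Delta$ at every hub. Lemma~\ref{block} with $b=n/(4\Delta^2)$ gives
\[
\Gamma_1^*\gtrsim\min\{\Delta^{-1/2},\sqrt{\Delta/s}\}\asymp\min\{\sqrt{\kappa/s},s^{-1/4}\}.
\]
With $N=\Delta=1$, the same parameters give $\Gamma_0^*\gtrsim s^{-1/2}$, as for GCN.

\textbf{The activation term.} For APPNP and GPR-GNN, take $\Delta=1$ and $N=s$, and use the weights from the proof of \eqref{lower} with $L=2$. For GPR-GNN keep $g(\A)=\epsilon\A$. Since $\A=\mb I$, the logits are a constant multiple of $\sigma$ applied to the logits of GCN. The first logit of GCN is at least $c$ on the blocks, so the extra factor $\sigma'$ in $d_i$ is at least $c$. The proof of \eqref{lower} therefore gives $\Gamma_1^*\gtrsim s^{-\alpha/2}$.\qed

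\end{document}
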